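\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,array,tabularx,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{tr}}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hmu}{\widehat{\mu}}

\title{A counting proof of localized conformal coverage\\ for individual treatment effects}
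\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-localized conformal intervals for counterfactuals satisfy three finite-sample bounds, due to Delbianco and Tohm\'e: a lower and an upper bound on coverage in a neighborhood of the query, and a lower bound at the query itself. We derive all three from one inequality about finite sums, without using any result on conformal prediction. Neighborhood coverage is the expected kernel weight of the covered units divided by the expected total weight. The covered weight is bounded below by looking at the lowest uncovered score, and above by looking at the highest covered score. The proof needs no weighted exchangeability, no conditioning on the unordered sample, no distribution on permutations, and no comparison between quantiles. It also yields an upper bound on coverage at the query, which the original theorem does not provide.

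\medskip
\noindent\textbf{Keywords:} Conformal prediction; individual treatment effect; localized calibration; covariate shift; elementary proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An interval for an individual treatment effect (ITE) has to predict at least one outcome that is never observed. Weighted conformal prediction does this with a guarantee that holds on average over the covariates \citep{lei2021}, but an average says little about a given unit. \citet{delbianco2026} therefore weight the calibration units by a kernel centered at the covariate value $x_q$ of that unit. Their main theorem states that coverage for a random neighbor of $x_q$ is at least $1-\alpha$, that in the absence of ties it exceeds $1-\alpha$ by no more than the expected largest normalized weight, and that coverage at $x_q$ falls short of $1-\alpha$ by no more than a localization error.

Most of the work in their proof is done by the covariate-shift theorem of \citet{tibshirani2019}, and the upper bound reuses the proof of that theorem. The usual argument for it has two main stages. One shows that, given the unordered sample, the normalized weights are the probabilities with which each point is the test point. One then replaces the quantile that the procedure computes by a quantile of the sample that includes the test score. A further comparison of quantiles leads to the interval reported at $x_q$.

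None of these stages is needed if the weights are left unnormalized. Add one ordinary unit to the calibration sample, and call a unit \emph{covered} if its outcome lies in the interval calibrated on the others. Let $C$ be the kernel weight of the covered units and $S$ the weight of all units. The argument is
\begin{equation}
\label{eq:idea}
\text{neighborhood coverage}=\frac{\E[C]}{\E[S]},
\qquad
0\le C-(1-\alpha)S\le\text{largest weight},
\end{equation}
where the last inequality assumes no ties. The identity is linearity of expectation, and each inequality follows by inspecting a single unit.

This note offers two things.
\begin{enumerate}[(1)]
\item A self-contained proof of the whole of Theorem~1 of \citet{delbianco2026}, restated below as Theorem~\ref{thm:main}. One deterministic lemma (Lemma~\ref{lem:count}) serves both bounds and both intervals, the one at a neighbor and the one at the query.
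\item A two-sided bound at the query (Proposition~\ref{prop:two}), read off from the same proof.
\end{enumerate}
The averaging behind the identity in (\ref{eq:idea}) is known, and the lemma refines an inequality of \citet{harrison2012}. Our claim concerns the economy of the complete proof. Table~\ref{tab:steps} lists the steps that are removed and those that are borrowed.

\begin{table}[t]
\footnotesize
\centering
\caption{Steps of earlier proofs and what becomes of them.}
\label{tab:steps}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}p{4cm}}
\toprule
Step & Used by & Status here \\
\midrule
Law of the test point given the unordered sample & \citet{tibshirani2019}; \citet{abb2024}; \citet{barber2025} & Removed \\
Randomly permuted sample, or mixture of permutation laws & \citet{harrison2012}; \citet{li2026} & Removed \\
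Passage to the quantile that includes the test score & \citet{tibshirani2019}; \citet{delbianco2026} & Removed \\
Nesting of the intervals calibrated at a neighbor and at $x_q$ & \citet{delbianco2026} & Absorbed in Lemma~\ref{lem:count} \\
Deterministic bound on the covered weight & \citet{harrison2012}; \citet{li2026} & Two-sided, for any admissible mass at infinity; no sorting \\
Change of measure and average over the test index & \citet{harrison2012}; \citet{li2026}; \citet{meghrazi2026} & Borrowed; proved in (\ref{eq:average}) \\
Kolmogorov distance from a neighbor to the query & \citet{delbianco2026} & Borrowed; proved in (\ref{eq:transfer}) \\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:setup} fixes the notation. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. The Appendix contains all proofs.

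\section{Related work}
\label{sec:related}

\subsection{Proofs by conditioning}
\citet{tibshirani2019} introduce weighted exchangeability, compute the conditional law of the test score through sums over permutations, and apply a weighted quantile lemma. \citet[Section~7.2]{abb2024} and \citet[Section~4.3]{barber2025} organize the argument around the empirical distribution, or bag, of the data. In each case the central step is to identify a conditional distribution. Controlling overcoverage by the largest normalized weight goes back at least to \citet{lei2021}.

\subsection{Proofs by change of measure}
The closest predecessors are \citet{harrison2012} and \citet{li2026}. Harrison's Theorem~2, in the arXiv numbering, is the lower bound of Theorem~\ref{thm:main}(i) in the language of importance-sampling p-values. Its proof permutes the sample at random, establishes two lemmas about the permuted sample, and ends with a deterministic inequality that is equivalent to the lower bound of Lemma~\ref{lem:count} with $u_j=w_j$. For his other p-value, which does not divide by the total weight, Harrison averages directly over the test index. We use this more direct argument for the self-normalized rule, after clearing the denominator.

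\citet{li2026} represents the covariate-shift model as a mixture of weighted permutation laws and characterizes validity over all such mixtures by an inequality of the form $C\ge(1-\alpha)S$. Li verifies it for a randomized rule by sorting the distinct scores and integrating, and uses the average over the test index to compute expected lengths. \citet{meghrazi2026} use that average to validate a weighted conformal e-value. Our proof dispenses with the mixture representation, the randomization, and the sorting.

Adding up the weights of badly predicted points is also the idea behind the ``strange points'' of \citet{barber2023}. Replacing the contribution of the test point by an upper bound is familiar from conformal risk control \citep{crc2022}. Finally, \citet[Theorem~3.1]{pournaderi2026} reports a proof of the covariate-shift lower bound that uses only the density of the joint law. We have not examined the appendix containing it, and we claim no priority for our argument restricted to that one bound.

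\subsection{Localized conformal prediction}
Kernel-localized calibration was developed by \citet{guan2023} and \citet{hore2025}. \citet{conrad2026} and \citet{min2026} split the conditional coverage error of localized methods into a localization term and a calibration term. Proposition~\ref{prop:two} has the same form. It concerns a fixed kernel center and coverage averaged over the calibration scores and covariates, and it requires no smoothness.

\section{Setup and targets}
\label{sec:setup}

\subsection{Data and assumptions}

We keep the setting of \citet{delbianco2026}. The units $(X_i,T_i,Y_i(0),Y_i(1))$ are i.i.d., with covariates in $\R^p$, binary treatments, and real potential outcomes. Only $(X_i,T_i,Y_i)$ is recorded.

\begin{assumption}
\label{ass:one}
There is no interference between units, and $Y_i=Y_i(T_i)$.
\end{assumption}

\begin{assumption}
\label{ass:two}
Given $X_i$, the treatment $T_i$ is independent of $(Y_i(0),Y_i(1))$. Moreover, $\Prob(T_i=1\mid X_i)\in[\eta,1-\eta]$ almost surely for some $\eta>0$.
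\end{assumption}

The units are divided, independently of their values, into a training fold $\Dtr$ and a calibration fold $\Dcal$. Every probability is conditional on $\Dtr$, so the regression $\hmu_t$ and the kernel $K$ learned from it are fixed measurable functions. We fix an arm $t\in\{0,1\}$, a level $\alpha\in(0,1)$, and a covariate value $x_q$. We also fix a version of $P_{Y(t)\mid X}$. By Assumption~\ref{ass:two} it serves in both arms, and conditioning on $X_q=x_q$ refers to this version.

\subsection{The neighbor and the query}

Let $P_{X\mid t}$ be the covariate law in arm $t$. The kernel satisfies
\[
0\le K(x,x_q)\le\bar w:=K(x_q,x_q)<\infty,
\qquad
c_t:=\int K(x,x_q)\,dP_{X\mid t}(x)>0 .
\]
Positivity of $c_t$ is what allows one to define the localized law $P_h^{(t)}$, whose density with respect to $P_{X\mid t}$ is $K(\cdot,x_q)/c_t$.

A \emph{neighbor} is a pair $(X',Y'(t))\sim P_h^{(t)}\otimes P_{Y(t)\mid X}$ independent of the data. A \emph{query} is a unit $q$ of one of two kinds: a new unit, conditioned on $X_q=x_q$; or a given unit, in $\Dcal$ or outside both folds, conditioned on $X_q=x_q$ and $T_q=1-t$. We write $\Prob_q$ for probability under the relevant conditioning.

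\section{Localized coverage by counting}
\label{sec:results}

\subsection{The procedure}

Let $\calI_t$ index the $n_t$ calibration units in arm $t$. They have scores $V_i=|Y_i-\hmu_t(X_i)|$ and weights $w_i=K(X_i,x_q)$, with total $W_t=\sum_{i\in\calI_t}w_i$. Put
\begin{gather*}
p_i(x)=\frac{w_i}{W_t+K(x,x_q)},\qquad p_\infty(x)=\frac{K(x,x_q)}{W_t+K(x,x_q)},\\
\hQ_t(x)=\inf\Bigl\{s\in\R:\sum_{i\in\calI_t}p_i(x)\ind\{V_i\le s\}\ge1-\alpha\Bigr\},
\end{gather*}
with $\inf\emptyset=+\infty$. The denominator is positive at $x=x_q$, and almost surely at $x=X'$. The counterfactual interval is $\hC_t(x)=\{y\in\R:|y-\hmu_t(x)|\le\hQ_t(x)\}$.

\subsection{The guarantees}

Write $G_{t,x}$ for the distribution function of $|Y(t)-\hmu_t(x)|$ given $X=x$. The localization error is
\[
\varepsilon_t=\int\sup_{s\ge0}|G_{t,x}(s)-G_{t,x_q}(s)|\,dP_h^{(t)}(x).
\]
We say that the scores are \emph{almost surely distinct} if two independent arm-$t$ scores tie with probability zero; see Remark~\ref{rem:ties}.

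\begin{theorem}[\citealp{delbianco2026}, Theorem~1]
\label{thm:main}
Under Assumptions~\ref{ass:one} and \ref{ass:two}, the following hold.
\begin{enumerate}[(i)]
\item A neighbor satisfies $\Prob(Y'(t)\in\hC_t(X'))\ge1-\alpha$. When the scores are almost surely distinct, it also satisfies
\[
\Prob\bigl(Y'(t)\in\hC_t(X')\bigr)\le1-\alpha+\E\Bigl[\max_{i\in\calI_t}p_i(X')\vee p_\infty(X')\Bigr].
\]
\item A query of either kind satisfies $\Prob_q(Y_q(t)\in\hC_t(x_q))\ge1-\alpha-\varepsilon_t$.
\end{enumerate}
\end{theorem}

The guarantees for treatment effects follow by the constructions of \citet{lei2021}.

\begin{corollary}[\citealp{delbianco2026}, Corollary~1]
\label{cor:ite}
Let $\tau_q=Y_q(1)-Y_q(0)$.
\begin{enumerate}[(a)]
\item For $q\in\Dcal$, take $\hC_1(x_q)-Y_q$ if $T_q=0$ and $Y_q-\hC_0(x_q)$ if $T_q=1$. This interval contains $\tau_q$ with $\Prob_q$-probability at least $1-\alpha-\varepsilon_{1-T_q}$.
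\item For a new unit, build $\hC_0$ and $\hC_1$ at levels that add up to $\alpha$. The set of differences $\hC_1(x_q)-\hC_0(x_q)$ contains $\tau_q$ with $\Prob_q$-probability at least $1-\alpha-\varepsilon_0-\varepsilon_1$.
\end{enumerate}
\end{corollary}

\subsection{The covered weight}

The proof of Theorem~\ref{thm:main} rests on the next lemma, which involves no probability. The number $u_j$ is the mass placed at infinity when unit $j$ is the one being predicted. It will be $w_j$ in part~(i) and $\bar w$ in part~(ii).

\begin{lemma}[Covered weight]
\label{lem:count}
For $j=0,\dots,m$, let $V_j\in\R$ and $0\le w_j\le u_j$. Put $S=\sum_jw_j$ and $L_j=\sum_iw_i\ind\{V_i<V_j\}$. Call $j$ covered if
\[
L_j<(1-\alpha)(S-w_j+u_j),
\]
and let $C$ be the sum of $w_j$ over the covered indices. Then $C\ge(1-\alpha)S$. If the $V_j$ are distinct, then also $C\le(1-\alpha)S+\max_ju_j$.
\end{lemma}

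\subsection{A two-sided bound at the query}

The lemma gives two inequalities for each of the two choices of $u_j$. Theorem~\ref{thm:main} uses three of them, and the fourth limits overcoverage at the query. Define
\[
\bar G_t(s)=\int G_{t,x}(s)\,dP_h^{(t)}(x),\qquad
\delta_t=\sup_{s\ge0}|\bar G_t(s)-G_{t,x_q}(s)|,\qquad
r_t=\frac{\bar w}{(n_t+1)c_t}.
\]
The triangle inequality gives $\delta_t\le\varepsilon_t$.

\begin{proposition}[Two-sided pointwise coverage]
\label{prop:two}
In the setting of Theorem~\ref{thm:main}, condition also on the treatments in $\Dcal$. Then
\[
1-\alpha-\delta_t\ \le\ \Prob_q\bigl(Y_q(t)\in\hC_t(x_q)\bigr)\ \le\ 1-\alpha+\delta_t+r_t,
\]
where the upper bound assumes almost surely distinct scores. In addition, the expectation in Theorem~\ref{thm:main}(i) is at most $r_t$.
\end{proposition}

Without ties, coverage at the query therefore converges to $1-\alpha$ whenever $\delta_t\to0$ and the expected kernel count $n_tc_t/\bar w$ diverges. Theorem~\ref{thm:main}(ii) alone controls only the lower limit.

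\begin{remark}[Constant weights]
If $K\equiv1$ and there are no ties, $L_j$ runs through $0,\dots,n_t$, and (\ref{eq:idea}) becomes the classical formula $\lceil(1-\alpha)(n_t+1)\rceil/(n_t+1)$ for split conformal coverage \citep{vovk2005}. Taking $G_{t,x}$ free of $x$ and $(1-\alpha)(n_t+1)$ just above an integer shows that the coefficient of $r_t$ cannot be lowered.
\end{remark}

\begin{remark}[The condition on ties]
\label{rem:ties}
\citet{delbianco2026} ask that the $V_i$, $i\in\calI_t$, be almost surely distinct. If $\Dcal$ has at least two units, this is equivalent to our condition, because two given units both fall in arm $t$ with positive probability. For a fold with a single unit, the condition has to be read as we state it. Otherwise it would allow $K\equiv1$, scores identically zero, $\Prob(T=t)=1/2$, and $\alpha=0.8$, where coverage is $1$ and the upper bound is $0.95$.
\end{remark}

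\section{Discussion}
\label{sec:discussion}

Proofs by conditioning express coverage as the expectation of a ratio, and they must first show that the normalized weights are conditional probabilities. Formula (\ref{eq:idea}) expresses it as a ratio of expectations over an i.i.d.\ sample, so that step never arises. What remains is the count that proves unweighted split conformal coverage, with weights in place of cardinalities. The only probabilistic step added by the weights is the first equality in (\ref{eq:average}), which is the definition of the localized law.

The form of the score plays no role: the count applies to any i.i.d.\ pairs of covariates and scores, including pseudo-outcome scores. Like the original theorem, the argument concerns coverage averaged over the calibration sample, and it does not describe the variation of coverage from one such sample to another.

\appendix
\section{Proofs}

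\begin{proof}[Proof of Lemma~\ref{lem:count}]
If every index is covered, then $C=S\ge(1-\alpha)S$. Otherwise, let $j$ have the lowest score among the uncovered indices. Every index with a strictly lower score is covered, so
\[
C\ \ge\ L_j\ \ge\ (1-\alpha)(S-w_j+u_j)\ \ge\ (1-\alpha)S .
\]
The upper bound is trivial if no index is covered. Otherwise, let $k$ have the highest score among the covered indices. When the scores are distinct, every other covered index has a strictly lower score, so
\[
C\ \le\ L_k+w_k\ <\ (1-\alpha)S+\alpha w_k+(1-\alpha)u_k\ \le\ (1-\alpha)S+u_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to argue given the treatments in $\Dcal$ and then average over them. Label $\calI_t=\{1,\dots,m\}$, where $m=n_t\ge0$. By Assumptions~\ref{ass:one} and \ref{ass:two}, the pairs $Z_i=(X_i,V_i)$ are i.i.d., with $X_i\sim P_{X\mid t}$ and $V_i\sim G_{t,x}$ given $X_i=x$. Let $Z_0=(X_0,V_0)$ be one more independent copy, and put $w_0=K(X_0,x_q)$ and $S=\sum_{j=0}^mw_j$.

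Let $V'=|Y'(t)-\hmu_t(X')|$. By definition, $Z'=(X',V')$ has density $K(x,x_q)/c_t$ with respect to the law of $Z_0$. For a bounded measurable $g(z;z_1,\dots,z_m)$ that is symmetric in $z_1,\dots,z_m$, write $g_j=g(Z_j;(Z_i)_{i\ne j})$. The variables $w_jg_j$ all have the same law, and $\E[S]=(m+1)c_t$, so
\begin{equation}
\label{eq:average}
\E[g(Z';Z_1,\dots,Z_m)]=\frac{\E[w_0g_0]}{c_t}=\frac{\E\bigl[\sum_{j=0}^mw_jg_j\bigr]}{\E[S]} .
\end{equation}

The inequality $V'\le\hQ_t(x)$ says that no $s<V'$ belongs to the set defining $\hQ_t(x)$. Since there are finitely many scores, it is equivalent to
\[
\sum_{i=1}^mw_i\ind\{V_i<V'\}<(1-\alpha)\{W_t+K(x,x_q)\}.
\]
Take for $g$ the indicator of this inequality, with $x=X'$ or with $x=x_q$. Then $g_j$ indicates that $j$ is covered in the sense of Lemma~\ref{lem:count}, with $u_j=w_j$ in the first case and $u_j=\bar w$ in the second. Thus $\sum_jw_jg_j=C$, and in both cases (\ref{eq:average}) and the lemma give
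\begin{equation}
\label{eq:both}
1-\alpha\ \le\ \Prob\bigl(V'\le\hQ_t(x)\bigr)=\frac{\E[C]}{\E[S]}\ \le\ 1-\alpha+\frac{\E[\max_ju_j]}{\E[S]},
\end{equation}
the last inequality for almost surely distinct scores.

\emph{Part (i).} This is (\ref{eq:both}) with $x=X'$. To put the last term in the stated form, apply (\ref{eq:average}) to the largest normalized weight, for which $g_j=\max_iw_i/S$, with $0/0=0$:
\begin{equation}
\label{eq:max}
\E\Bigl[\max_{i\in\calI_t}p_i(X')\vee p_\infty(X')\Bigr]=\frac{\E[\max_{0\le j\le m}w_j]}{\E[S]} .
\end{equation}

\emph{Part (ii).} A query of either kind lies outside $\calI_t$. Under $\Prob_q$, the pairs $Z_1,\dots,Z_m$ therefore keep their law and are independent of $V_q=|Y_q(t)-\hmu_t(x_q)|$, which has distribution function $G_{t,x_q}$ by Assumption~\ref{ass:two}. They are also independent of $V'$, which has distribution function $\bar G_t$. Set both functions equal to $1$ at $+\infty$ and write $Q=\hQ_t(x_q)\in[0,\infty]$. Then
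\begin{equation}
\label{eq:transfer}
\bigl|\Prob_q(V_q\le Q)-\Prob(V'\le Q)\bigr|=\bigl|\E[G_{t,x_q}(Q)-\bar G_t(Q)]\bigr|\le\delta_t\le\varepsilon_t ,
\end{equation}
and $\Prob(V'\le Q)\ge1-\alpha$ by (\ref{eq:both}) with $x=x_q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ite}]
In (a), the interval contains $\tau_q$ exactly when $Y_q(1-T_q)\in\hC_{1-T_q}(x_q)$, so Theorem~\ref{thm:main}(ii) applies. In (b), it contains $\tau_q$ unless one of the two counterfactual intervals fails. Add the two failure probabilities, each bounded by Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
For $x=x_q$, the last term of (\ref{eq:both}) is $\bar w/\E[S]=r_t$. Combining (\ref{eq:both}) with (\ref{eq:transfer}) gives the two bounds. The final assertion follows from (\ref{eq:max}) and $w_j\le\bar w$.
\end{proof}

\section*{Statement on AI use}
This note was written by Claude, an AI system developed by Anthropic.

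\end{document}
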